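# Exact Numerical Convergence Rates for Kernel-based Boosting with Structure Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based re-scaled boosting with truncation (KReBooT), due to Wang, Guo and Lin, shrinks its estimator and adds one kernel function per iteration. Its excess training error is $\mathcal O(k^{-1})$ at every iteration $k$, which is optimal for general dictionaries. We determine the best rate that any iteration of this form can guarantee for kernel dictionaries. For kernels of finite smoothness it is $(k\ln k)^{-2}$, whatever the smoothness. For the Gaussian kernel it is $(k\cdot\ln k\cdot\ln\ln k\cdot\ln\ln\ln k\cdots)^{-2}$, where the product runs over all iterated logarithms exceeding one. Both rates are attained under the structure constraint of KReBooT with an arbitrarily small slack. Without slack, the optimal rates are $k^{-2}$ and $(k\ln k)^{-2}$. The main lower bound holds for every nonzero regression function satisfying the regularity assumption of Wang, Guo and Lin, and for every choice of weak learners and step sizes.

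**Keywords:** learning theory, kernel methods, boosting, numerical convergence rate, lower bounds

## 1 Introduction

Kernel-based boosting fits a regression function by adding kernel functions one at a time. Two common modifications are to truncate each step (Zhang and Yu, 2005) and to re-scale the current estimator before each step (Barron et al., 2008). Wang, Guo and Lin (2020) combined them in KReBooT. They showed that the combination controls the $\ell_1$ norm of the coefficients, and that the excess training error is $\mathcal O(k^{-1})$ for all $k$ simultaneously. A guarantee for all $k$ matters here, because KReBooT is meant to be run without a tuned stopping time.

They call this rate optimal on the basis of a lower bound of DeVore and Temlyakov (1996). That bound comes from an orthonormal dictionary and says nothing about a fixed smooth kernel. Our purpose is to find how far the rate can be improved while keeping the form of the iteration and its structure constraint.

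Three lines of work bear on this question. First, greedy algorithms that refit all coefficients converge faster on smoother dictionaries (Siegel and Xu, 2022; Li and Siegel, 2024; see arXiv:2612.30488 for kernel quadrature). Boosting does not refit. Second, herding and Frank–Wolfe iterations, which do have the form of boosting, reach squared error $\mathcal O(k^{-2})$ in special situations, such as interior targets in finite dimension or a particular periodic kernel (Bach et al., 2012; Wirth et al., 2023). Third, Sobol' (1998) observed that equally weighted averages cannot have squared error $o(k^{-2})$ for all $k$; see also Owen (2016). Hickernell et al. (2012) passed this barrier by changing the relative weights of earlier nodes. Boosting lies between these two settings: the new coefficient is free, but the earlier terms are multiplied by a common factor. It is known that summable steps can prevent convergence (Berná and García, 2026). We know of no sharp rate for smooth kernels in this setting.

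In this paper, we show that boosting passes the barrier $k^{-2}$, but only by logarithmic factors, and we identify those factors. The table gives the optimal order of the excess training error over the $\ell_1$ ball of radius $L$, where $l$ is the truncation level.

| Steps | Matérn kernels | Gaussian kernel |
|---|---|---|
| line search, as in KReBooT | $k^{-1}$ | $k^{-1}$ |
| arbitrary, $l=L$ | $k^{-2}$ | $(k\ln k)^{-2}$ |
| arbitrary, $l>L$ or no truncation | $(k\ln k)^{-2}$ | $(k\cdot\ln k\cdot\ln\ln k\cdots)^{-2}$ |

Each entry is attained for all $k$, uniformly over samples, and none can be replaced by a sequence of smaller order. The first row is elementary, and the other two are our main results. The sequences attaining those two rows are constructed from a kernel LASSO solution. They show that the lower bounds are exact, and we do not propose them as faster solvers.

Section 2 defines the class of iterations and treats line search. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 contains the remaining proofs.

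## 2 Kernel-based Re-scaled Boosting with Arbitrary Steps

Let $D=\{(x_i,y_i)\}_{i=1}^m$ be a sample with inputs in a compact metric space $\mathcal X$ and $|y_i|\le M$. Let $K$ be a Mercer kernel with $K(x,x)\le1$, let $(\mathcal H_K,\|\cdot\|_K)$ be its reproducing kernel Hilbert space, and write $K_x=K(\cdot,x)$. Put
$$\langle f,g\rangle_m=\frac1m\sum_{i=1}^mf(x_i)g(x_i),\qquad L_{K,D}f=\frac1m\sum_{i=1}^mf(x_i)K_{x_i},$$
so that $\langle L_{K,D}f,f\rangle_K=\|f\|_m^2$. In empirical inner products, $y$ stands for the vector of outputs. For $L>0$, let $B_L$ be the convex hull of the functions $\pm LK_{x_i}$. The excess training error is
$$\mathcal A_L(f)=\|y-f\|_m^2-\min_{h\in B_L}\|y-h\|_m^2 .$$

**Definition 1.** A *boosting sequence* is a sequence of the form
$$f_0=0,\qquad f_k=(1-\alpha_k)f_{k-1}+\beta_kK_{z_k},\qquad \alpha_k\in[0,1],\ \beta_k\in\mathbb R,\ z_k\in\mathcal X. \tag{1}$$
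It is *built on $D$* if every $z_k$ is a sample input. It has *level $l$* if $|\beta_k|\le\alpha_kl$ for all $k$.

A sequence of level $l$ built on $D$ stays in $B_l$, which is the structure constraint of Wang et al. (2020). Sequences of this kind are called incremental by Donahue et al. (1997). Definition 1 covers $L_2$-Boosting, its truncated and re-scaled variants, the Frank–Wolfe method and herding.

KReBooT chooses $z_k$ greedily and finds $\beta_k$ by a truncated line search. Thus $\beta_k$ lies between $0$ and
$$\beta_k^\circ=\langle y-(1-\alpha_k)f_{k-1},K_{z_k}\rangle_m/\|K_{z_k}\|_m^2 .$$
With $\alpha_k=2/(k+2)$ and level $l\ge L$, it satisfies $\mathcal A_L(f_k)=\mathcal O(k^{-1})$ (Wang et al., 2020; see also Jaggi, 2013). No change of parameters or selection rule improves this.

**Proposition 2.** *Let $\mathcal X$ be connected, $K(x,x)\equiv1$ and $K\not\equiv1$. For every sufficiently large $k$ there is a sample $D$ of size two with the following property. Every boosting sequence built on $D$ in which each $\beta_j$ lies between $0$ and $\beta_j^\circ$ satisfies $\mathcal A_1(f_k)\ge1/(32k)$.*

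**Proof.** Let $\varepsilon=(2k)^{-1/2}$. By connectedness, choose $x_1,x_2$ with $K(x_1,x_2)=1-\varepsilon$. Put $y=(\varepsilon/2,-\varepsilon/2)$, which is interpolated by $(K_{x_1}-K_{x_2})/2\in B_1$.

Let $G_j=\|y\|_m^2-\|y-f_j\|_m^2$. Convexity of the loss, the condition on $\beta_j$ and $\|K_{x_i}\|_m^2\ge1/2$ give
$$G_j\ge(1-\alpha_j)G_{j-1}+\beta_j^2/2 .$$
With $\pi_j=\prod_{i=j+1}^k(1-\alpha_i)\le1$, we get $\sum_j\pi_j\beta_j^2\le2\|y\|_m^2=\varepsilon^2/2$. By Cauchy–Schwarz, $\sum_j\pi_j|\beta_j|\le1/2$. Hence $f_k(x_1)-f_k(x_2)\le\varepsilon/2$, whereas $y_1-y_2=\varepsilon$. It follows that $\|y-f_k\|_m^2\ge\varepsilon^2/16$. ∎

## 3 Numerical Convergence of Boosting Sequences

In this section we drop the line search and keep the structure constraint. For $t\ge1$ let $\operatorname{Ln}t=\max\{1,\ln t\}$ and
$$\omega_0(t)=\frac1t,\qquad \omega_1(t)=\frac1{t\operatorname{Ln}t},\qquad \omega_\infty(t)=\frac1{t\cdot\operatorname{Ln}t\cdot\operatorname{Ln}\operatorname{Ln}t\cdots}.$$
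Only finitely many factors in the last product differ from one. For $t\ge e$, the primitives $\Omega_i(t)=\int_1^t\omega_i$ satisfy
$$\Omega_0(t)=\ln t,\qquad\Omega_1(t)=1+\ln\ln t,\qquad\Omega_\infty(t)=1+\Omega_\infty(\ln t). \tag{2}$$
So $\Omega_\infty(t)$ is within one of $\log^*t$, the number of logarithms needed to bring $t$ down to at most $1$.

All our statements have a *polynomial case* and an *exponential case*. We write
$$(\bar\omega,\omega)=\begin{cases}(\omega_0,\omega_1)&\text{in the polynomial case},\\(\omega_1,\omega_\infty)&\text{in the exponential case},\end{cases}$$
and denote the corresponding primitives by $\bar\Omega$ and $\Omega$. The following assumption concerns a positive compact operator with eigenvalues $\mu_1\ge\mu_2\ge\cdots$.

**Assumption 1.** For some $c_0\ge1$ and all $\ell\geq 1$, either $\mu_\ell\le c_0\ell^{-1/s}$ with $0<s<1$ (polynomial case), or $\mu_\ell\le c_0\exp(-\ell^{b})$ with $0<b\le1$ (exponential case).

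For common kernels, $L_{K,D}$ satisfies this assumption with constants independent of $D$. Indeed, every orthogonal projection $\Pi$ of rank at most $n$ gives
$$n\mu_{2n}\le\sum_{\ell>n}\mu_\ell\le\frac1m\sum_{i=1}^m\|(I-\Pi)K_{x_i}\|_K^2 . \tag{3}$$
On $[0,1]^d$, project onto the kernel functions centered on a regular grid of $n$ points. By the standard power function estimates (Wendland, 2005, Chapter 11), $\sup_x\|(I-\Pi)K_x\|_K^2$ is $\mathcal O(n^{1-r/d})$ for the Matérn kernel with spectral density proportional to $(1+|\xi|^2)^{-r/2}$, $r>d$. For the Gaussian kernel it is $\mathcal O(\exp(-cn^{1/d}))$.

The polynomial case is also the capacity assumption of Wang et al. (2020), who impose it on the population operator. For independent inputs, let $\Pi$ in (3) project onto the leading population eigenfunctions. Markov's inequality and a union bound over dyadic $n$ then transfer the assumption to $L_{K,D}$. This holds with any prescribed confidence, any exponent in $(s,1)$, and a constant independent of $m$.

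**Theorem 3.** *Suppose that $L_{K,D}$ satisfies Assumption 1. Let $L>0$ and $0<\eta\le1$.*

*(i) Some boosting sequence of level $(1+\eta)L$ built on $D$ satisfies*
$$\mathcal A_L(f_k)\le C(M+L)^2\,\omega(k)^2\qquad\text{for all }k\ge1 .$$

*(ii) Some boosting sequence of level $L$ built on $D$ satisfies*
$$\mathcal A_L(f_k)\le CL^2\,\bar\omega(k)^2\qquad\text{for all }k\ge1 .$$

*The constant $C$ depends only on $\eta$ and the constants in Assumption 1.*

The outputs in Theorem 3 are arbitrary, so the data may be noisy. The exponent $s$ affects only the constant. At a single prescribed $k$ one can do much better: Lemma 7 below gives $k$-term approximants with squared error $\mathcal O(k^{-1-1/s})$. The next section shows that this gain cannot be kept at all $k$.

## 4 Lower Bound Analysis

Let $\rho_X$ be the input distribution, $\|\cdot\|_\rho$ the norm of $L^2_{\rho_X}$, and $L_Kf=\int_{\mathcal X}K_xf(x)\,d\rho_X$. A lower bound requires a sufficiently rich kernel.

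**Assumption 2.** $\mathcal X=[0,1]^d$, and $\rho_X$ has a density bounded away from zero and infinity. The kernel has the form
$$K(x,x')=\int_{\mathbb R^d}e^{i\xi\cdot(x-x')}\Phi(\xi)\,d\xi$$
for an even probability density $\Phi$, and $1-K(x,x')\le C|x-x'|^{2\zeta}$ for some $C,\zeta>0$. For some $c,r>0$ and all $\xi$, either $\Phi(\xi)\ge c(1+|\xi|)^{-r}$ (polynomial case) or $\Phi(\xi)\ge c\exp(-|\xi|^r)$ (exponential case).

Matérn kernels, including the Laplace kernel, belong to the polynomial case of both Assumptions 1 and 2. The Gaussian kernel belongs to the exponential case of both. The last assumption is the regularity condition of Wang et al. (2020), with the zero function excluded.

**Assumption 3.** The regression function is $f_\rho=L_Kh_\rho$ for some nonzero $h_\rho\in L^2_{\rho_X}$.

**Theorem 4.** *Let Assumptions 2 and 3 hold and put $L=\int|h_\rho|\,d\rho_X$. There is a constant $c>0$, depending only on $K$, $\rho_X$ and $h_\rho$, such that the following hold for all $n\ge1$.*

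*(i) Every boosting sequence satisfies*
$$\sum_{k=0}^n\|f_k-f_\rho\|_\rho\ge c\,\Omega(n).$$

*(ii) If $h_\rho\ge0$, every boosting sequence of level $L$ satisfies*
$$\sum_{k=0}^n\|f_k-f_\rho\|_\rho\ge c\,\bar\Omega(n).$$

*Both bounds are sharp if $L_K$ satisfies the same case of Assumption 1. For each $0<\eta\le1$, there is then a sequence of level $(1+\eta)L$ with $\|f_k-f_\rho\|_\rho\le CL\omega(k)$ for all $k\geq 1$. There is also a sequence of level $L$ with $\|f_k-f_\rho\|_\rho\le CL\bar\omega(k)$ for all $k\geq 1$.*

Thus, for each admissible target, the least possible cumulative error has order $\ln\ln n$ for Matérn kernels and $\log^*n$ for the Gaussian kernel. In particular, the excess generalization error $\|f_k-f_\rho\|_\rho^2$ is never $o(\omega(k)^2)$. The statement is deterministic, so it applies even to an algorithm that knows $f_\rho$.

The reason for these rates is that a step cannot be much larger than the errors before and after it. The first $N$ centers give only a limited accuracy, which is exhausted by some time $N'$. Between $N$ and $N'$, a fixed amount of coefficient mass must therefore be put on new centers, and this costs a fixed amount of cumulative error. The time $N'$ is a power of $N$ for finitely smooth kernels and the exponential of a power for the Gaussian kernel. The functions $\ln\ln n$ and $\log^*n$ count these windows.

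The same bounds hold for the training error.

**Corollary 5.** *Under Assumption 2 there are constants $c,C>0$ with the following property. Let $n\ge1$ and $m\ge Cn^4$. Draw $x_1,\dots,x_m$ independently from $\rho_X$ and put $y_i=\frac1m\sum_jK(x_i,x_j)$. With probability at least $1/2$, every boosting sequence satisfies*
$$\sum_{k=0}^n\sqrt{\mathcal A_1(f_k)}\ge c\,\Omega(n),$$
*and every sequence of level $1$ satisfies this inequality with $\bar\Omega$ in place of $\Omega$.*

Consequently, for a fixed Matérn or Gaussian kernel, neither rate in Theorem 3 can be replaced by one of smaller order. Together with Proposition 2, this establishes the table in Section 1.

## 5 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. In Section 5.1 they, and all thresholds implicit in the word "large", depend only on $\eta$ and the constants of Assumption 1. In Sections 5.2 and 5.3 they may also depend on $K$, $\rho_X$ and $h_\rho$, but never on the sequence.

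Each $\chi\in\{\omega_0,\omega_1,\omega_\infty\}$ is continuous and decreasing, and $t^2\chi(t)$ is nondecreasing. To check the last property for $\omega_\infty$, put $\phi=-\ln\omega_\infty$. Outside a discrete set, $\phi'(t)=1/t$ for $t<e$ and $\phi'(t)=(1+\phi'(\ln t))/t$ for $t>e$. Induction gives $\phi'\le1$, and hence $\phi'(t)\le2/t$. In particular,
$$\chi(2t)\ge\chi(t)/4,\qquad\chi(t)\ge t^{-2}. \tag{4}$$

### 5.1 Proof of Theorem 3

The proof has four parts. We construct sparse approximants, show how to move between them in small steps, schedule these moves, and finally pass to the training error.

In the first three parts, $H$ is a real Hilbert space and $T$ is a positive compact operator on $H$ with $\|T\|\le1$ that satisfies Assumption 1. We write
$$|v|=\langle Tv,v\rangle^{1/2}\le\|v\|,\qquad\sigma(x)=\sqrt{\mu_{\lceil x\rceil}/x}.$$
The exponential case implies the polynomial case with $s=1/2$. So in both cases $\mu_\ell\le C\ell^{-1-2a}$ and $\sigma(x)\le Cx^{-1-a}$, where $a=(1-s)/(2s)>0$.

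For $\mathcal G\subset H$, a *$\mathcal G$-step* replaces $f$ by $(1-\alpha)f+\alpha g$ with $\alpha\in[0,1]$ and $g\in\mathcal G$. A *$\mathcal G$-sequence* starts from $f_1\in\mathcal G$ and proceeds by $\mathcal G$-steps.

#### 5.1.1 Nested sparse approximants

We use the vertex argument familiar from Carathéodory's theorem and from Beck and Fiala (1981). The idea of matching leading eigenfunctions exactly is used for kernel quadrature by Hayakawa et al. (2022).

**Lemma 6.** *Let $n\ge4$, let $v_1,\dots,v_n$ lie in the unit ball of $H$, and let $I_1,\dots,I_n$ be compact intervals containing $0$. There is $\Delta\in\prod_iI_i$ such that at least $n/4$ of the $\Delta_i$ are endpoints of their intervals, and*
$$\sum_i\Delta_i=0,\qquad\Big|\sum_i\Delta_iv_i\Big|\le2\sqrt{\mu_{\lceil n/4\rceil}}\,\|\Delta\|_2 .$$

**Proof.** The Gram matrix of the $v_i$ has trace at most $n$, so fewer than $n/4$ of its eigenvalues exceed $4$. Let $E$ be the space of all $\Delta\in\mathbb R^n$ such that:

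- $\Delta$ is orthogonal to the eigenvectors belonging to those eigenvalues;
- $\sum_i\Delta_iv_i$ is orthogonal to the first $\lceil n/4\rceil-1$ eigenvectors of $T$;
- $\sum_i\Delta_i=0$.

Then $\dim E>n/2-1\ge n/4$, and the displayed relations hold on $E$. A vertex of the nonempty polytope $E\cap\prod_iI_i$ has at least $\dim E$ coordinates at endpoints. ∎

For Lemma 7 and Proposition 10, fix a finite convex combination $h=\sum_ip_ig_i$ of vectors in the unit ball of $H$. Put $\theta=16/15$.

**Lemma 7.** *There are probability vectors $p^{(q)}$, $q=0,1,\dots$, such that $p^{(q)}$ has at most $8\theta^q$ nonzero entries, $p^{(q)}\le2p^{(q+1)}$ coordinatewise, and $h_q=\sum_ip^{(q)}_ig_i$ satisfies $|h_q-h|\le32\,\sigma(\theta^q)$.*

**Proof.** Put $p^{(q)}=p$ whenever $8\theta^q$ is at least the support size of $p$, and proceed downwards. Suppose $p^{(q+1)}$ has $n\le8\theta^{q+1}$ nonzero entries. If $n\le8\theta^q$, keep it.

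Otherwise, consider its $\lceil n/2\rceil$ smallest nonzero entries, each of which is at most $2/n$. Apply Lemma 6 to the corresponding $g_i$, with $I_i=[-p_i^{(q+1)},p_i^{(q+1)}]$. After replacing $\Delta$ by $-\Delta$ if necessary, at least $n/16$ coordinates are left endpoints. Extend $\Delta$ by zero and put $p^{(q)}=p^{(q+1)}+\Delta$.

This is a probability vector with at most $15n/16\le8\theta^q$ nonzero entries, and $p^{(q)}\le2p^{(q+1)}$. Since $\|\Delta\|_2^2\le2/n$ and $n>8\theta^q$, we have $|h_q-h_{q+1}|\le\sigma(\theta^q)$. Finally,
$$\sum_{j\ge q}\sigma(\theta^j)\le\frac{\sigma(\theta^q)}{1-\theta^{-1/2}}\le32\,\sigma(\theta^q).\qquad∎$$

#### 5.1.2 Moving in small steps

The next lemma is a dimension-free rearrangement bound of the type introduced by Steinitz (1913). It uses recursive halving, a standard device of discrepancy theory that is applied to kernels by Dwivedi and Mackey (2024). To *cut* a vector $v$ means to replace it by pieces $t_1v,\dots,t_jv$ with $t_i>0$ and $\sum_it_i=1$.

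**Lemma 8.** *Any $n$ vectors in the unit ball of $H$ with sum zero can be cut into at most $Cn$ pieces and ordered so that every partial sum $S$ satisfies $|S|\le C$.*

**Proof.** We first show how to split a family $(v_i)$ of at most $x$ vectors in the unit ball, where $x\ge64$ and the sum $V$ is arbitrary. Start with $\lambda_i=1/2$ for all $i$. While the number $q$ of indices with $0<\lambda_i<1$ exceeds $\sqrt x$, apply Lemma 6 to these indices with $I_i=[-\lambda_i,1-\lambda_i]$, and add $\Delta$ to $\lambda$.

Each round preserves $\sum_i\lambda_i$ and multiplies $q$ by at most $3/4$. It moves $\sum_i\lambda_iv_i$ by at most $2\sqrt{q\mu_{\lceil q/4\rceil}}\le Cq^{-a}$ in the seminorm $|\cdot|$. At the end, the two families
$$(\lambda_iv_i)_{\lambda_i>0}\qquad\text{and}\qquad((1-\lambda_i)v_i)_{\lambda_i<1}$$
have at most $x/2+\sqrt x$ members each. Their sums are $V/2+e$ and $V/2-e$, where $|e|\le Cx^{-a/2}$.

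Suppose each of these families has been cut and ordered so that its partial sums stay within $E$ of the segment from $0$ to its own sum. Then the partial sums of the concatenation stay within $E+|e|$ of the segment $[0,V]$.

Now put $x_0=n$ and $x_{i+1}=x_i/2+\sqrt{x_i}$, and split recursively until the first $J$ with $x_J<64$. For $i<J$ we have $x_{i+1}\le5x_i/8$. The number of pieces is therefore at most
$$2^Jx_J=n\prod_{i<J}(1+2x_i^{-1/2})\le Cn .$$
Order each final family arbitrarily. Since the total sum is zero, every partial sum is bounded by $64+C\sum_{i<J}x_i^{-a/2}\le C$. ∎

**Lemma 9.** *There is a constant $C_1\ge1$ with the following property. Let $\mathcal G$ lie in the ball of radius $2$, let $\|h\|\le1$, and let $\chi\in\{\omega_0,\omega_1,\omega_\infty\}$. Suppose that $A_{j_0}$ is a convex combination of at most $2^{j_0}$ elements of $\mathcal G$, and that for all $j\ge j_0$,*
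$$A_{j+1}=\frac{A_j+\tau_jZ_j}{1+\tau_j},\qquad0\le\tau_j\le C_2\,2^j\chi(2^j),\qquad|A_j-h|\le C_2\,\chi(2^j),$$
*where $Z_j$ is a convex combination of at most $2^j/C_1$ elements of $\mathcal G$. Then some $\mathcal G$-sequence satisfies $|f_k-h|\le C_3\chi(k)$ for all $k\geq 1$. Here $C_3$ depends only on $C_2$, $j_0$ and the constants of Assumption 1.*

**Proof.** Let $Z$ be a convex combination of at most $n$ elements of $\mathcal G$. Splitting large weights, write $Z=\sum_i\pi_iu_i$ with $u_i\in\mathcal G$, at most $2n$ terms, and $\pi_i\le1/n$. Apply Lemma 8 to the vectors $n\pi_i(u_i-Z)/4$. For a suitable $C_1$, this gives a list of at most $C_1n$ pairs $(t_i,u'_i)$, with $t_i>0$ and $u'_i\in\mathcal G$, such that
$$\sum_it_i=1,\qquad\sum_it_iu'_i=Z,\qquad\Big|\sum_{i\le J}t_i(u'_i-Z)\Big|\le\frac{C_1}n\quad\text{for all }J .$$
For $A\in H$ and $\tau\ge0$, the points
$$\frac{A+\tau\sum_{i\le J}t_iu'_i}{1+\tau\sum_{i\le J}t_i},\qquad J=0,1,\dots,$$
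follow one another by $\mathcal G$-steps. They lead from $A$ exactly to $(A+\tau Z)/(1+\tau)$, and they stay within $C_1\tau/n$ of the segment joining these two points.

Reach $A_{j_0}$ at time $2^{j_0}$ through normalized partial sums of its representation. Up to that time the error is at most $3$. Between times $2^j$ and $2^{j+1}$, go from $A_j$ to $A_{j+1}$ as above, with $n=\lfloor2^j/C_1\rfloor$. Fill all unused times with steps having $\alpha=0$. For $2^j<k\le2^{j+1}$, (4) gives
$$|f_k-h|\le C_2\chi(2^j)+2C_1^2\,2^{-j}\tau_j\le4C_2(1+2C_1^2)\chi(k).\qquad∎$$

#### 5.1.3 The schedules

**Proposition 10.** *(i) For $\mathcal G=\{0\}\cup\{\pm(1+\eta)g_i\}_i$, some $\mathcal G$-sequence satisfies $|f_k-h|\le C\omega(k)$ for all $k\geq 1$.*

*(ii) For $\mathcal G=\{g_i\}_i$, some $\mathcal G$-sequence satisfies $|f_k-h|\le C\bar\omega(k)$ for all $k\geq 1$.*

**Proof.** In both parts we verify the hypotheses of Lemma 9 for a large $j_0$.

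(i) In the polynomial case, choose $\kappa>0$ with $e^{3\kappa}<1+a$. In the exponential case, let $\kappa=1/6$. Define $N_p$ by $\Omega(N_p)=p\kappa$. For large integers $p$, let $U_p=h_q$, where $q$ is the largest integer with $8\theta^q\le N_{p-2}/(4C_1)$. We claim that for large $p$,
$$|U_p-h|\le32\,\sigma(cN_{p-2})\le\omega(N_{p+1}). \tag{5}$$
The first inequality is Lemma 7. For the second, put $t=N_{p-2}$ and $t'=N_{p+1}$. In the polynomial case, $t'=t^{\exp(3\kappa)}$ and $\sigma(ct)\le Ct^{-1-a}$, which suffices. In the exponential case, (2) gives $\Omega(\ln t')=\Omega(t)-1/2$, while
$$\Omega(t)-\Omega(t^{b/2})=\Omega(\ln\ln t)-\Omega\big(\ln\ln t+\ln(b/2)\big)\longrightarrow0 .$$
Hence $\ln t'\le t^{b/2}$ for large $t$, and $\omega(t')\ge\exp(-2t^{b/2})$ by (4). This eventually exceeds $32\sigma(ct)\le C\exp(-(ct)^b/2)$, proving (5).

Let $A(t)$ be the path with $A(N_p)=U_p$ that is affine in $\Omega(t)$ on each interval $[N_p,N_{p+1}]$. Put $A_j=A(2^j)$ and $d_j=2^j\omega(2^j)$, and note that $d_j\to0$. If $N_p\le2^j<N_{p+1}$, then (5) gives $|A_j-h|\le\omega(2^j)$.

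Since $\Omega(2^{j+1})-\Omega(2^j)\le d_j$, the coefficient vectors of $A_j$ and $A_{j+1}$ are at $\ell_1$ distance at most $2d_j/\kappa$. For large $j$ set
$$\delta_j=\frac{2d_j}{\kappa\eta}\le\frac12,\qquad Z_j=A_j+\frac{A_{j+1}-A_j}{\delta_j},\qquad\tau_j=\frac{\delta_j}{1-\delta_j}\le Cd_j .$$
Then $A_{j+1}=(A_j+\tau_jZ_j)/(1+\tau_j)$. The coefficients of $Z_j$ have $\ell_1$ norm at most $1+\eta$, so $Z_j$ is a convex combination of elements of $\mathcal G$.

Finally, $d_j\le\kappa$ implies $2^{j+1}<N_{p+2}$. Thus $A_j$ and $Z_j$ involve only $U_p$, $U_{p+1}$ and $U_{p+2}$. Each needs at most $3N_p/(4C_1)+1\le2^j/C_1$ elements of $\mathcal G$, and Lemma 9 applies.

(ii) By Lemma 7, the vectors $2^qp^{(q)}$ are coordinatewise nondecreasing in $q$. Interpolate them linearly to obtain $w(t)$ for real $t\ge0$, and put
$$W(t)=\sum_iw_i(t),\qquad h(t)=\frac1{W(t)}\sum_iw_i(t)g_i .$$
The point $h(t)$ lies between $h_{\lfloor t\rfloor}$ and $h_{\lfloor t\rfloor+1}$. It uses at most $8\theta^{t+1}$ of the $g_i$, and $|h(t)-h|\le32\sigma(\theta^{t-1})$.

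For $t<t'$, the monotonicity of $w$ and the inequality $W'\le W$ give
$$h(t')=\frac{h(t)+\tau Z}{1+\tau},\qquad\tau=\frac{W(t')}{W(t)}-1\le e^{t'-t}-1,$$
where $Z$ is a convex combination of at most $8\theta^{t'+1}$ of the $g_i$.

Take $A_j=h(t_j)$. In the polynomial case, let $\theta^{t_j}=2^{j/(1+a)}$. Then $|A_j-h|\le C2^{-j}$ and $\tau_j\le C$. In the exponential case, let $\theta^{t_j}=j^{2/b}$. Then $|A_j-h|\le Ce^{-cj^2}$ and $\tau_j\le C/j$. In both cases the support sizes are $o(2^j)$, so Lemma 9 applies with $\chi=\bar\omega$. ∎

#### 5.1.4 Training error analysis

**Proof of Theorem 3.** Let $h$ minimize the training error over $B_L$. Write $h=L\sum_ip_ig_i$ with $p_i>0$, $\sum_ip_i=1$ and $g_i\in\{\pm K_{x_1},\dots,\pm K_{x_m}\}$. Optimality gives $\langle y-h,f-h\rangle_m\le0$ for all $f\in B_L$. Averaging over $f=Lg_i$ shows that equality holds for each of these functions. Taking also $f=0$, we obtain
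$$\langle y-h,Lg_i\rangle_m=\langle y-h,h\rangle_m=:\Lambda\ge0 .$$
Consequently, for real coefficients $b_i$ and $f=L\sum_ib_ig_i$,
$$\mathcal A_L(f)=\|f-h\|_m^2-2\Lambda\Big(\sum_ib_i-1\Big). \tag{6}$$

For (ii), apply Proposition 10(ii) to $h/L$, with $H=\mathcal H_K$ and $T=L_{K,D}$, and multiply the sequence by $L$. The last term of (6) vanishes.

For (i), we also track the sum of the coefficients. Take $H=\mathcal H_K\oplus\mathbb R$ and $T=L_{K,D}\oplus1$, which satisfies Assumption 1 with a larger constant. Apply Proposition 10(i), with $\eta/3$ in place of $\eta$, to the vectors $(g_i,1)/\sqrt2$. This yields a boosting sequence $u_k=L\sum_ib_{k,i}g_i$ of level $(1+\eta/3)L$ such that
$$\|u_k-h\|_m\le C'L\omega(k),\qquad\Big|\sum_ib_{k,i}-1\Big|\le C'\omega(k).$$

Put $f_k=\lambda_ku_k$, where $\lambda_k=1+\min\{\eta/3,\,2C'\omega(k)\}$. Since $\lambda_k$ is nonincreasing, $(f_k)$ is again a boosting sequence, and its re-scaling parameters are at least those of $(u_k)$. It has level $(1+\eta/3)^2L\le(1+\eta)L$.

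Once $2C'\omega(k)\le\eta/3$, the coefficient sum in (6) is at least $(1+2C'\omega(k))(1-C'\omega(k))\ge1$. Then
$$\mathcal A_L(f_k)\le\|f_k-h\|_m^2\le CL^2\omega(k)^2 .$$
For the boundedly many earlier $k$, use $\mathcal A_L(f_k)\le(M+2L)^2$. ∎

### 5.2 Proof of Theorem 4

For a finite signed measure $\nu$ on $\mathcal X$, let $\|\nu\|$ be its total variation, $F_\nu=\int K_x\,d\nu(x)$, and $\hat\nu(\xi)=\int e^{i\xi\cdot x}d\nu(x)$. Then
$$\|F_\nu\|_K^2=\int F_\nu\,d\nu=\int|\hat\nu(\xi)|^2\Phi(\xi)\,d\xi . \tag{7}$$
In particular, $\nu\ne0$ implies $\|F_\nu\|_\rho>0$. We need a quantitative form of this fact.

**Lemma 11.** *There is $B\ge1$ such that the following holds, with $G(u)=u^B$ in the polynomial case and $G(u)=\exp(u^B)$ in the exponential case. Let $u\ge2$ and $\|\nu\|\le u$. If some $u$-Lipschitz function $\psi:\mathcal X\to[-1,1]$ satisfies $\int\psi\,d\nu\ge1/u$, then $\|F_\nu\|_\rho\ge1/G(u)$.*

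**Proof.** Extend $\psi$ to a $u$-Lipschitz function on $\mathbb R^d$ that is bounded by one and vanishes outside $[-1,2]^d$. Fix a real Schwartz function $\varphi$ of integral one whose Fourier transform is supported in the unit ball. The convolution $\psi_t=\psi*t^d\varphi(t\,\cdot)$ satisfies $\|\psi_t-\psi\|_\infty\le Cu/t$. Taking $t=2Cu^3$ gives $\int\psi_t\,d\nu\ge1/(2u)$.

By Plancherel's theorem, $\psi_t(x)=\int_{|\xi|\le t}A(\xi)e^{i\xi\cdot x}d\xi$ with $\|A\|_{L^2}\le C$. Cauchy–Schwarz and (7) now yield
$$\|F_\nu\|_\infty\ge\frac{\|F_\nu\|_K^2}u\ge\frac c{u^3}\inf_{|\xi|\le t}\Phi(\xi).$$

Moreover, $\|F_\nu\|_\infty\le\|F_\nu\|_K\le u$, and $|F_\nu(x)-F_\nu(x')|\le Cu|x-x'|^\zeta$. So $|F_\nu|\ge\|F_\nu\|_\infty/2$ within distance $c(\|F_\nu\|_\infty/u)^{1/\zeta}$ of a point where $|F_\nu|$ is largest. Since the density of $\rho_X$ is bounded below,
$$\|F_\nu\|_\rho\ge c\,\|F_\nu\|_\infty\big(\|F_\nu\|_\infty/u\big)^{d/(2\zeta)} .$$
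Insert the lower bound for $\Phi$, and use $u\ge2$ to absorb the constants into $B$. ∎

Put $d\nu_\rho=h_\rho\,d\rho_X$, so that $f_\rho=F_{\nu_\rho}$. For a boosting sequence, write
$$\nu_k=\sum_{i=1}^k\beta_i\prod_{j=i+1}^k(1-\alpha_j)\,\delta_{z_i},\qquad e_k=\|f_k-f_\rho\|_\rho,\qquad S_n=\sum_{k=0}^ne_k .$$
Then $f_k=F_{\nu_k}$. The next lemma adapts the comparison of consecutive averages in Sobol' (1998).

**Lemma 12.** *There is $\gamma>0$ such that every boosting sequence satisfies $\gamma(\alpha_k+|\beta_k|)\le e_{k-1}+e_k$ for all $k\geq 1$.*

**Proof.** The measure $\nu_\rho$ is nonzero and has no atoms. By (7), $\|\alpha f_\rho-\beta K_z\|_\rho>0$ whenever $|\alpha|+|\beta|=1$ and $z\in\mathcal X$. By compactness this quantity has a positive minimum $\gamma$. The claim follows from (1), written as
$$\beta_kK_{z_k}-\alpha_kf_\rho=(f_k-f_\rho)-(1-\alpha_k)(f_{k-1}-f_\rho).\qquad∎$$

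In particular,
$$\sum_{k=1}^n(\alpha_k+|\beta_k|)\le\frac{2S_n}\gamma,\qquad\|\nu_k\|\le\frac{2S_n}\gamma\quad(k\le n). \tag{8}$$

**Proof of Theorem 4.** Since $S_n\ge e_0=\|f_\rho\|_\rho>0$, it suffices to prove (i) and (ii) for large $n$.

*Step 1: The cost of one window.* For (i) we may assume $S_n\le\Omega(n)$. By (8), for all $k\le n$,
$$\|\nu_\rho-\nu_k\|\le R:=L+2\Omega(n)/\gamma .$$
Fix a Lipschitz function $\psi_0:\mathcal X\to[-1,1]$ with $\int\psi_0\,d\nu_\rho=3\varepsilon>0$. As in the classical lower bounds for quadrature, we make this function vanish at the nodes already used. For an integer $N\geq 1$, let
$$\psi(x)=\psi_0(x)\min\Big\{1,\ \frac N{c_1}\operatorname{dist}\big(x,\{z_1,\dots,z_N\}\big)\Big\},$$
where $0<c_1\le1$. The set on which $\psi\ne\psi_0$ has $\rho_X$-measure at most $CN(c_1/N)^d\le Cc_1$. Since $h_\rho\in L^2_{\rho_X}$, a sufficiently small constant $c_1$ ensures $\int\psi\,d\nu_\rho\ge2\varepsilon$.

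The Lipschitz constant of $\psi$ is at most $CN$. So there is a constant $N_0\geq 2$ such that, for $N\ge\max\{N_0,R\}$, this Lipschitz constant, $R$ and $1/\varepsilon$ are all at most $N^2$.

For such $N$, put $N'=N+\lceil G(N^2)\rceil$ and suppose that $N'\le n$. We claim that
$$\sum_{k=N}^{N'-1}e_k\ge\min\{1,\gamma\varepsilon/2\}. \tag{9}$$
Assume that the sum is at most $\gamma\varepsilon/2$. As $\psi$ vanishes at $z_1,\dots,z_N$, Lemma 12 gives, for $N\le k<N'$,
$$\Big|\int\psi\,d\nu_k\Big|\le\sum_{i=N+1}^k|\beta_i|\le\frac2\gamma\sum_{i=N}^ke_i\le\varepsilon .$$
Thus $\int\psi\,d(\nu_\rho-\nu_k)\ge\varepsilon$. Lemma 11 with $u=N^2$ gives $e_k\ge1/G(N^2)$ for each such $k$. The sum is then at least $1$, which proves (9).

*Step 2: Counting windows.* Start at $N_1=\lceil\max\{N_0,R\}\rceil\le C\Omega(n)$ and iterate the map $N\mapsto N'$. In the polynomial case $N'\le N^C$. In the exponential case $N'\le\exp(\exp N)$, after enlarging $N_0$. In both cases (2) gives $\Omega(N')\le\Omega(N)+C$.

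Hence $[0,n]$ contains at least $(\Omega(n)-\Omega(N_1))/C-1$ disjoint windows. Since $\Omega(N_1)\le\Omega(C\Omega(n))=o(\Omega(n))$, summing (9) proves (i).

*Step 3: Sequences without slack.* Let $h_\rho\ge0$, let the sequence have level $L$, and fix $k\le n$. Put $\alpha_0=1$ and $b_0=0$, and choose $z_0\in\mathcal X$ arbitrarily. Then
$$\nu_k=\sum_{i=0}^k\pi_ib_i\delta_{z_i},\qquad\pi_i=\alpha_i\prod_{j=i+1}^k(1-\alpha_j),\qquad\sum_{i=0}^k\pi_i=1,\qquad|b_i|\le L .$$
Let $i\le k$ be the last index with $\alpha_i>1/2$. From (8) and the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$, we get
$$\pi_i\ge P:=\tfrac12\exp(-4S_n/\gamma).$$

Let $\psi(x)=\min\{1,|x-z_i|/(c_2P^2)\}$ with $0<c_2\le1$. Then $\int\psi\,d\nu_k\le(1-P)L$. On the other hand, for a sufficiently small constant $c_2$, Cauchy–Schwarz gives
$$\int\psi\,d\nu_\rho\ge L-C\sqrt{c_2}\,P\ge L-PL/2 .$$
Since $\|\nu_\rho-\nu_k\|\le2L$, Lemma 11 yields $e_k\ge1/G(CP^{-2})$. This holds for every $k\le n$, so
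$$n\le S_n\,G\big(Ce^{8S_n/\gamma}\big).$$
Taking logarithms once in the polynomial case and twice in the exponential case gives $S_n\ge c\bar\Omega(n)-C$. This proves (ii).

*Step 4: Sharpness.* The function $f_\rho/L$ is a limit in $\mathcal H_K$ of finite convex combinations of the functions $\pm K_x$. Apply Proposition 10 to each of these combinations, with $H=\mathcal H_K$ and $T=L_K$, so that $|\cdot|=\|\cdot\|_\rho$. Multiply the resulting sequences by $L$.

The constants do not depend on the combination. For each $k$, the parameters $(\alpha_k,\beta_k,z_k)$ lie in the compact set $[0,1]\times[-2L,2L]\times\mathcal X$. Along a diagonal subsequence they converge for every $k$. By continuity of $x\mapsto K_x$, the limiting sequences have the required levels and error bounds. ∎

### 5.3 Proof of Corollary 5

Take $h_\rho\equiv1$, so that $L=1$, and let $h_D=\frac1m\sum_jK_{x_j}\in B_1$. This function interpolates the data, so $\mathcal A_1(f)=\|f-h_D\|_m^2$.

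The random variables $\|h_D-f_\rho\|_K$ and $\|L_{K,D}-L_K\|_{HS}$ both have second moment at most $1/m$. With probability at least $1/2$, both are at most $2/\sqrt m$. On this event,
$$\|f\|_\rho\le\|f\|_m+\sqrt2\,m^{-1/4}\|f\|_K\qquad\text{for all }f\in\mathcal H_K .$$
Apply this to $f_k-h_D$, using $\|h_D\|_K\le1$ and (8). For $k\le n$ we obtain
$$e_k\le\sqrt{\mathcal A_1(f_k)}+4m^{-1/4}(1+2S_n/\gamma).$$
Since $S_n\ge\|f_\rho\|_\rho$, the last term is at most $S_n/(2n+2)$ when $m\ge Cn^4$. Summing over $k$ gives $\sum_{k=0}^n\sqrt{\mathcal A_1(f_k)}\ge S_n/2$. Both claims now follow from Theorem 4. ∎

## References

F. Bach, S. Lacoste-Julien and G. Obozinski. On the equivalence between herding and conditional gradient algorithms. *ICML*, 2012.

A. R. Barron, A. Cohen, W. Dahmen and R. A. DeVore. Approximation and learning by greedy algorithms. *Annals of Statistics*, 36:64–94, 2008.

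J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

P. M. Berná and A. García. Convergence analysis of greedy algorithms with adaptive relaxation in Hilbert spaces. arXiv:2602.01421, 2026.

R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 5:173–187, 1996.

M. J. Donahue, L. Gurvits, C. Darken and E. Sontag. Rates of convex approximation in non-Hilbert spaces. *Constructive Approximation*, 13:187–220, 1997.

R. Dwivedi and L. Mackey. Kernel thinning. *Journal of Machine Learning Research*, 25, 2024.

*Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature.* arXiv:2612.30488, 2026.

S. Hayakawa, H. Oberhauser and T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.

F. J. Hickernell, P. Kritzer, F. Y. Kuo and D. Nuyens. Weighted compound integration rules with higher order convergence for all $N$. *Numerical Algorithms*, 59:161–183, 2012.

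M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

Y. Li and J. W. Siegel. Entropy-based convergence rates of greedy algorithms. *Mathematical Models and Methods in Applied Sciences*, 34, 2024.

A. B. Owen. A constraint on extensible quadrature rules. *Numerische Mathematik*, 132, 2016.

J. W. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Transactions on Information Theory*, 68, 2022.

I. M. Sobol'. On quasi-Monte Carlo integrations. *Mathematics and Computers in Simulation*, 47:103–112, 1998.

E. Steinitz. Bedingt konvergente Reihen und konvexe Systeme. *Journal für die reine und angewandte Mathematik*, 143, 1913.

Y. Wang, X. Guo and S.-B. Lin. Kernel-based $L_2$-Boosting with structure constraints. arXiv:2009.07558, 2020. Published in *Journal of Machine Learning Research*, 26(296):1–37, 2025.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

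E. Wirth, T. Kerdreux and S. Pokutta. Acceleration of Frank–Wolfe algorithms with open-loop step-sizes. *AISTATS*, 2023.

T. Zhang and B. Yu. Boosting with early stopping: convergence and consistency. *Annals of Statistics*, 33:1538–1579, 2005.
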